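\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\bbO{\mathbb{O}}\def\bbR{\mathbb{R}}\def\bbX{\mathbb{X}}
\def\cB{\mathcal{B}}\def\cL{\mathcal{L}}\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}\def\cS{\mathcal{S}}\def\cX{\mathcal{X}}
\def\T{\mathrm{T}}\def\F{\mathrm{F}}\def\UI{\mathrm{ui}}
\def\wtd{\widetilde}\def\what{\widehat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{Sharper and Scale-Free Bounds on the Variation\\ of Orthonormal Basis Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An orthonormal basis matrix $X$ of a subspace can be normalized by asking that $X^{\T}D$ be
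positive semidefinite for a fixed matrix $D$. Teng and Li bounded the variation of $X$ by a
multiple of the variation of the subspace, assuming that the rank of $X^{\T}D\ne0$ does not change.
We drop this assumption and lower their constant in every unitarily invariant norm. For the
spectral and Frobenius norms, the new constant is optimal when $X^{\T}D$ is nonsingular, and its
leading coefficient is optimal otherwise. When $\rank(X^{\T}D)=\rank(D)$ for both subspaces, we
also prove bounds that do not involve the singular values of $D$ and can be smaller than the
earlier ones by an arbitrarily large factor. These bounds are sharp in the Frobenius norm. In a
general unitarily invariant norm they carry a factor logarithmic in $\rank(D)$, which is
unavoidable for the spectral norm.
\end{abstract}

{\small
{\bf Key words.} Orthonormal basis matrix, canonical angle, polar decomposition, unitarily
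invariant norm, Stiefel manifold.

{\bf Mathematics subject classifications.} 15A45, 15A60, 65F35
}

\section{Introduction}
Several models in subspace learning maximize, over the Stiefel manifold
$$
\bbO^{n\times k}=\{X\in\bbR^{n\times k}:X^{\T}X=I_k\},
$$
a function that depends on $X$ through its column space $\cR(X)$ and through $\tr(X^{\T}D)$, and
that increases with the latter \cite{luli,wazl}. Here $D\in\bbR^{n\times k}$ is fixed. The best
bases of a given subspace are then those with $X^{\T}D\succeq0$, and the self-consistent-field
(SCF) iteration for these models normalizes each iterate in this way. To turn the convergence of
subspaces into that of the iterates, one needs an inequality
\begin{equation}\label{eq:goal}
\min_{Y\in\bbX}\|\wtd X-Y\|_{\UI}\le\eta\,\|\sin\Theta(\cX,\wtd\cX)\|_{\UI}.
\end{equation}
In it, $X$ and $\wtd X$ are normalized basis matrices of $\cX$ and $\wtd\cX$, the set $\bbX$
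consists of all normalized basis matrices of $\cX$, and $\|\cdot\|_{\UI}$ is a unitarily invariant norm.

Teng and Li \cite[Theorem~3.1]{teli} proved \eqref{eq:goal} when $X^{\T}D$ and $\wtd X^{\T}D$
have the same rank $r\ge1$. If $\sigma_r$ and $\tilde\sigma_r$ are the $r$th singular values of
these two matrices, their constant is
\begin{equation}\label{eq:TL}
\eta=\sqrt2\left(1+\frac{2\|D\|_2}{\sigma_r+\tilde\sigma_r}\right)
      +\frac{(2\sqrt2+4)\|D\|_2}{\max\{\sigma_r,\tilde\sigma_r\}},
\end{equation}
where the last term is absent for $r=k$. For $r<k$ they have somewhat smaller values in the
spectral and Frobenius norms. Li \cite[Theorem~4.1]{li26} later considered the case $r=k$,
$\cX=\cR(D)$ in the Frobenius norm. His bound is $1+2\|D\|_2/(\sigma_k+\tilde\sigma_k)$ times a
quantity that is defined by a trace deficit and is at least $\|\sin\Theta\|_{\F}$.

The problem is related to the perturbation of polar factors, since $X$ is an orthonormal polar
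factor of $XX^{\T}D$. See \cite{li95,xuzh} for additive and \cite{li97,lilx} for multiplicative
perturbations. Those results concern the unique partial isometry of the canonical polar
decomposition, which is only a part of $X$ when $r<k$.

The constant \eqref{eq:TL} is at least $\sqrt2\,\sigma_1(D)/\sigma_r(D)$, wherever the two
subspaces lie. This leads to the following questions.
\begin{center}
\framebox{\parbox{0.85\textwidth}{How small can $\eta$ in \eqref{eq:goal} be? Must the two ranks
agree? Does an ill-conditioned $D$ really make the normalized basis sensitive?}}
\end{center}
Theorem~\ref{thm:main} gives \eqref{eq:goal} whenever $X^{\T}D\ne0$, with constants below those
of \cite{teli} in all cases covered there. In the spectral and Frobenius norms they are optimal
for $r=k$ and have optimal leading coefficients for $r<k$. Theorem~\ref{thm:free} assumes that
both ranks equal $\rank(D)$, as they do near a maximizer of the models in \cite{luli}. It shows
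that the conditioning of $D$ can then be removed from the bound, leaving only the angles between
$\cR(D)$ and the two subspaces and, for general norms, a logarithm of the rank.

{\bf Notation.} The singular values of $B$ are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$. The
spectral, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_{\F}$ and $\|\cdot\|_{\tr}$, and
$\langle A,B\rangle=\tr(A^{\T}B)$. The relation $A\succeq B$ means that $A-B$ is symmetric
positive semidefinite. $P_{\cS}$ is the orthogonal projector onto a subspace $\cS$, and $e_i$ is
the $i$th column of an identity matrix.

\section{Preliminaries}
This section recalls some standard facts and proves four lemmas.

\subsection{Norms and canonical angles}
A unitarily invariant norm is applied to matrices of different sizes by padding with zeros. It is
a \emph{Q-norm} if $\|B\|_{\UI}^2=\|B^{\T}B\|'$ for some unitarily invariant norm $\|\cdot\|'$.
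The Schatten $p$-norms with $2\le p\le\infty$, and thus the Frobenius and spectral norms, are
Q-norms. We use the following facts \cite{bhat}.
\begin{itemize}
\item $\|ABC\|_{\UI}\le\|A\|_2\|B\|_{\UI}\|C\|_2$.
\item Mirsky's inequality: $\|\diag(\sigma_i(A)-\sigma_i(B))\|_{\UI}\le\|A-B\|_{\UI}$.
\item Pinching: the norm does not increase if we keep some blocks of a matrix, no two of which
share a row or a column, and set all other entries to zero.
\end{itemize}

Let $X,\wtd X\in\bbO^{n\times k}$ span $\cX,\wtd\cX$. The canonical angles
$\pi/2\ge\theta_1\ge\dots\ge\theta_k\ge0$ have the singular values of $X^{\T}\wtd X$ as their
cosines, and $\Theta(\cX,\wtd\cX)=\diag(\theta_j)$. Their sines are the singular values of
$(I-XX^{\T})\wtd X$, and $\|P_{\cX}-P_{\wtd\cX}\|_2=\sin\theta_1$. Write $X^{\T}\wtd X=\Gamma Q$
with $\Gamma\succeq0$ and $Q$ orthogonal. Then $XQ-\wtd X$ has singular values
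$2\sin(\theta_j/2)$, so
\begin{equation}\label{eq:align}
\|XQ-\wtd X\|_{\UI}\le\sqrt2\,\|(I-XX^{\T})\wtd X\|_{\UI}
=\sqrt2\,\|(I-\wtd X\wtd X^{\T})X\|_{\UI}.
\end{equation}

\subsection{Sylvester equations}
The first lemma is classical \cite{daka}. It follows from
$N=\int_0^\infty e^{-tS}(SN+NT)e^{-tT}\,dt$.

\begin{lemma}\label{lm:syl}
If $S\succeq aI$, $T\succeq bI$ and $a+b>0$, then $\|N\|_{\UI}\le\|SN+NT\|_{\UI}/(a+b)$.
\end{lemma}

The second is a form of the known logarithmic bound for triangular truncation \cite{kwpe}; see
\cite{davi} for multipliers of this kind.

\begin{lemma}\label{lm:log}
Let $a_1,\dots,a_r>0$, $b_1,\dots,b_k\ge0$, $w_{ij}=a_i/(a_i+b_j)$ and
$\ell=1+\lfloor\log_2r\rfloor$. For $M=[m_{ij}]\in\bbR^{r\times k}$, both $[w_{ij}m_{ij}]$ and
$[(1-w_{ij})m_{ij}]$ have norm at most $\ell\|M\|_{\UI}$.
\end{lemma}

\begin{proof}
The matrix $[w_{ij}]$ is the average over $u\in(0,1)$ of the zero-one patterns $\{w_{ij}>u\}$, and
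$[1-w_{ij}]$ is the average of their complements. In each of these patterns the supports of the
rows are nested, say $\emptyset=J_0\subseteq J_1\subseteq\dots\subseteq J_r$ after reordering the
rows. For $0\le b<\ell$, consider the blocks
$$
\{i\le r:\ q+2^b\le i<q+2^{b+1}\}\times(J_{q+2^b}\setminus J_q),
$$
where $q$ runs over the nonnegative multiples of $2^{b+1}$ with $q+2^b\le r$. The binary
expansion of $i$ shows that all these blocks together partition the pattern. For fixed $b$, no two
of them share a row or a column. Hence restriction to the pattern is a sum of $\ell$ pinchings.
\end{proof}

\subsection{Partitioned matrices}
Parrott's theorem \cite{parr,dakw} says that, given three blocks of $B=[B_{ij}]_{i,j=1}^2$,
$$
\min_{B_{22}}\|B\|_2=\max\big\{\|[B_{11},B_{12}]\|_2,\ \|[B_{11}^{\T},B_{21}^{\T}]\|_2\big\}.
$$
We combine it with the Cayley transform, a device familiar from Krein's extension theory.

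\begin{lemma}\label{lm:ext}
Let $Q\in\bbO^{k\times k}$, $V_1\in\bbO^{k\times r}$ and $\omega=\|(I-Q)V_1\|_2$. There is
$U\in\bbO^{k\times k}$ with $UV_1=V_1$ and $\|U-Q\|_2\le\omega$.
\end{lemma}

\begin{proof}
If $\omega=2$, take $U=I$. Otherwise put $\beta=\omega/\sqrt{4-\omega^2}$. For $v\in\cR(V_1)$ we
have $\|v-Q^{\T}v\|_2\le\omega\|v\|_2$, hence $\|v+Q^{\T}v\|_2^2\ge(4-\omega^2)\|v\|_2^2$. Therefore
$$
K(v+Q^{\T}v)=v-Q^{\T}v
$$
defines a linear map of norm at most $\beta$ on $\cS=(I+Q^{\T})\cR(V_1)$, and $p^{\T}Kp=0$ for
$p\in\cS$. Its blocks with respect to $\cS\oplus\cS^\perp$ are a skew-symmetric $K_{11}$ and some
$K_{21}$. Set $K_{12}=-K_{21}^{\T}$, complete the matrix by Parrott's theorem, and take the real
skew-symmetric part. This extends $K$ to a skew-symmetric matrix with $\|K\|_2\le\beta$. The
orthogonal matrix $N=(I+K)^{-1}(I-K)$ satisfies $NV_1=Q^{\T}V_1$ and
$\|I-N\|_2\le2\beta/\sqrt{1+\beta^2}=\omega$. Take $U=QN$.
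\end{proof}

The two diagonal blocks of an orthogonal matrix have the same singular values below $1$. The next
lemma is a substitute for this fact for contractions.

\begin{lemma}\label{lm:blocks}
Let $C=[C_{ij}]_{i,j=1}^2\in\bbR^{k\times k}$ have square diagonal blocks and singular values
$c_1,\dots,c_k\le1$. Then
\begin{equation}\label{eq:blocks}
\sum_i[1-\sigma_i(C_{22})]^p\le\sum_i[1-\sigma_i(C_{11})]^p+\sum_j(1-c_j^p)
\qquad\mbox{for $p=1,2$}.
\end{equation}
\end{lemma}

\begin{proof}
For square $B$, let $\nu_B(x)$ count its singular values in $[0,x]$, and let
$$
f_y(B)=\sum_i\max\{y-\sigma_i(B),0\}=\int_0^y\nu_B(x)\,dx.
$$
We claim that
\begin{equation}\label{eq:fy}
f_y(C_{22})-f_y(C_{11})\le\sum_j\min\{y,1-c_j\}\qquad\mbox{for $0\le y\le1$}.
\end{equation}
Taking $y=1$ gives the case $p=1$. Integrating over $[0,1]$ and doubling gives the case $p=2$.

Fix $y$, and let $m$ be the number of $j$ with $1-c_j>y$. Form $C'$ from an SVD of $C$ by raising
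the other singular values to $1$. By Mirsky's inequality and pinching in the trace norm, passing
from $C$ to $C'$ changes the left side of \eqref{eq:fy} by at most
$$
\|C_{11}-C_{11}'\|_{\tr}+\|C_{22}-C_{22}'\|_{\tr}\le\|C-C'\|_{\tr}=\sum_{1-c_j\le y}(1-c_j).
$$
So it suffices to show that $\nu_{C_{11}'}(x)\ge\nu_{C_{22}'}(x)-m$ for $0\le x<1$.

The matrix $C'$ is isometric on a subspace of codimension $m$. Hence there is a subspace of
dimension at least $\nu_{C_{22}'}(x)-m$ on which $\|C_{22}'v\|_2\le x\|v\|_2$ and
$\|C_{12}'v\|_2^2+\|C_{22}'v\|_2^2=\|v\|_2^2$. Thus $C_{12}'$ has at least that many singular
values that are no smaller than $\sqrt{1-x^2}>0$. Since
$C_{11}'(C_{11}')^{\T}\preceq I-C_{12}'(C_{12}')^{\T}$, the block $C_{11}'$ has at least that many
singular values in $[0,x]$.
\end{proof}

\section{Main results}\label{sec:main}
Let $D\in\bbR^{n\times k}$, $d=\|D\|_2$, and let $X,\wtd X\in\bbO^{n\times k}$ satisfy
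\begin{equation}\label{eq:setup}
\cR(X)=\cX,\quad\cR(\wtd X)=\wtd\cX,\quad H:=X^{\T}D\succeq0,\quad\wtd H:=\wtd X^{\T}D\succeq0.
\end{equation}
Take eigendecompositions $H=V\Sigma V^{\T}$ and $\wtd H=\wtd V\wtd\Sigma\wtd V^{\T}$, with
eigenvalues $\sigma_1\ge\dots\ge\sigma_k$ and $\tilde\sigma_1\ge\dots\ge\tilde\sigma_k$. Let
$r=\rank(H)$. Whatever the rank of $\wtd H$, split $V=[V_1,V_2]$ and $\wtd V=[\wtd V_1,\wtd V_2]$
after $r$ columns, and let $\Sigma_1,\wtd\Sigma_1$ be the leading $r\times r$ blocks of
$\Sigma,\wtd\Sigma$.

For orthogonal $U$, the relation $U^{\T}H\succeq0$ forces $U^{\T}H=(H^2)^{1/2}=H$. So the
normalized basis matrices of $\cX$ form the set \cite[Theorem~3.2]{wazl}
$$
\bbX=\{XU:\ U\in\bbO^{k\times k},\ UV_1=V_1\},
$$
and they all give the same $H$. If $r=k$, then $\bbX=\{X\}$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:setup} and $r=\rank(X^{\T}D)\ge1$. The rank of $\wtd X^{\T}D$ is arbitrary. Then
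\eqref{eq:goal} holds with the following $\eta$.
\begin{itemize}
\item[\rm(a)] If $r=k$, let $\alpha=\arccos(\sigma_k/d)$ and
$\tilde\alpha=\arccos(\tilde\sigma_k/d)$. Then
\begin{equation}\label{eq:eta-full}
\eta=\begin{cases}
1+\tan\frac{\alpha+\tilde\alpha}2&\mbox{for every unitarily invariant norm},\\[3pt]
\sec\frac{\alpha+\tilde\alpha}2&\mbox{for every Q-norm}.
\end{cases}
\end{equation}
\item[\rm(b)] If $r<k$, let $\kappa=d/\max\{\sigma_r,\tilde\sigma_r\}$. Then
\begin{equation}\label{eq:eta-def}
\eta=\begin{cases}
(1+\sqrt2)(1+2\kappa)&\mbox{for every unitarily invariant norm},\\[3pt]
\sqrt{4\kappa^2+2}&\mbox{for the spectral norm},\\[3pt]
\sqrt{(16\kappa^2+22)/3}&\mbox{for the Frobenius norm}.
\end{cases}
\end{equation}
\end{itemize}
\end{theorem}

For the second theorem, let $\phi$ be the largest angle between a nonzero vector of $\cR(D)$ and
the subspace $\cX$, and define $\tilde\phi$ likewise for $\wtd\cX$. Note that $\phi<\pi/2$ exactly
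when $\rank(X^{\T}D)=\rank(D)$.

\begin{theorem}\label{thm:free}
Assume \eqref{eq:setup} and $\rank(X^{\T}D)=\rank(\wtd X^{\T}D)=\rank(D)=r\ge1$.
\begin{itemize}
\item[\rm(a)] For the Frobenius norm, \eqref{eq:goal} holds with
\begin{equation}\label{eq:eta-freeF}
\eta=\begin{cases}
(1+\tan^2\phi+\tan^2\tilde\phi)^{1/2}&\mbox{if $r=k$},\\[3pt]
(2+\tan^2\phi+\tan^2\tilde\phi)^{1/2}&\mbox{if $r<k$}.
\end{cases}
\end{equation}
\item[\rm(b)] For every unitarily invariant norm, \eqref{eq:goal} holds with
\begin{equation}\label{eq:eta-free}
\eta=1+(1+\lfloor\log_2r\rfloor)(\tan\phi+\tan\tilde\phi)+\sqrt2\sec\phi,
\end{equation}
and the last term may be omitted if $r=k$.
\end{itemize}
\end{theorem}

\begin{remark}
We compare these constants with those of \cite{teli}.
\begin{itemize}
\item[(a)] Since $\cos\alpha+\cos\tilde\alpha\le2\cos\frac{\alpha+\tilde\alpha}2$,
$$
\tan\frac{\alpha+\tilde\alpha}2<\sec\frac{\alpha+\tilde\alpha}2\le\frac{2d}{\sigma_k+\tilde\sigma_k}.
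$$
So for $r=k$ both values in \eqref{eq:eta-full} improve \eqref{eq:TL} by more than a factor
$\sqrt2$. The second value is attained (Example~\ref{ex:full}), and the first exceeds it by less
than $1$.

\item[(b)] For $r<k$, the general, spectral and Frobenius constants of \cite{teli} are at least
$$
\sqrt2+(4+3\sqrt2)\kappa,\qquad\sqrt2+(4+\sqrt6)\kappa,\qquad\sqrt2+(4+\sqrt2)\kappa.
$$
As $\kappa\ge1$, the values in \eqref{eq:eta-def} are always smaller. The coefficients of $\kappa$
fall from about $8.24$, $6.45$, $5.41$ to $2+2\sqrt2$, $2$, $4/\sqrt3$. The last two cannot be
reduced, even for equal ranks (Example~\ref{ex:def}).

\item[(c)] The constants in Theorem~\ref{thm:free} depend on $D$ only through $\cR(D)$. If
$\cR(D)$, $\cX$ and $\wtd\cX$ are fixed and $\sigma_1(D)/\sigma_r(D)\to\infty$, they stay
unchanged, while all the constants of \cite{teli} tend to infinity. Moreover,
$\tilde\phi\le\phi+\theta_1$. So if $\phi<\pi/2$, the theorem applies to every $\wtd\cX$ with
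$\theta_1<\pi/2-\phi$.
\end{itemize}
\end{remark}

The proofs start from one Sylvester equation. Such equations are the standard tool for polar
factors \cite{li95}. Here we derive one for $I-X^{\T}\wtd X$ directly, without first aligning the
two bases. Write $\delta=\|\sin\Theta(\cX,\wtd\cX)\|_{\UI}$ for the norm under discussion, and put
\begin{gather*}
E=X-\wtd X,\quad C=X^{\T}\wtd X,\quad A=I-C,\quad C_{ij}=V_i^{\T}CV_j,\\
Z=(I-P_{\cX})\wtd X,\quad\wtd Z=(I-P_{\wtd\cX})X,\quad G=(I-P_{\cX})D,\quad\wtd G=(I-P_{\wtd\cX})D.
\end{gather*}
Then $\|Z\|_{\UI}=\|\wtd Z\|_{\UI}=\delta$ and
\begin{equation}\label{eq:E}
E=XA-Z=-\wtd XA^{\T}+\wtd Z,\qquad E^{\T}E=A^{\T}A+Z^{\T}Z.
\end{equation}
Because $H$ and $\wtd H$ are symmetric,
\begin{equation}\label{eq:two}
H-C\wtd H=\wtd Z^{\T}\wtd G,\qquad\wtd H-HC=G^{\T}Z.
\end{equation}
Each right-hand side has norm at most $d\delta$. Adding the two equations gives
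\begin{equation}\label{eq:syl}
HA+A\wtd H=\wtd Z^{\T}\wtd G+G^{\T}Z.
\end{equation}
These relations hold for every choice of $X$ in $\bbX$. Changing the choice replaces $XV_2$ by an
arbitrary orthonormal basis matrix of the same subspace $\cR(XV_2)$.

\subsection{Case $r=k$}
From $G^{\T}G=D^{\T}D-H^2$ we get $\|G\|_2\le d\sin\alpha$, and likewise
$\|\wtd G\|_2\le d\sin\tilde\alpha$. Lemma~\ref{lm:syl} applied to \eqref{eq:syl} gives
$$
\|A\|_{\UI}\le\frac{\sin\alpha+\sin\tilde\alpha}{\cos\alpha+\cos\tilde\alpha}\,\delta
=\delta\tan\frac{\alpha+\tilde\alpha}2.
$$
By \eqref{eq:E}, $\|E\|_{\UI}\le\|A\|_{\UI}+\delta$ in general, and
$\|E\|_{\UI}^2\le\|A\|_{\UI}^2+\delta^2$ for a Q-norm. This proves Theorem~\ref{thm:main}(a).

\subsection{Case $r<k$: general norms}
Let $\mu=\max\{\sigma_r,\tilde\sigma_r\}$. We have
$(I-XV_2V_2^{\T}X^{\T})\wtd XV_2=XV_1C_{12}+ZV_2$. So by \eqref{eq:align} there is a choice of
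$X\in\bbX$ with
\begin{equation}\label{eq:EV2}
\|EV_2\|_{\UI}\le\sqrt2\,\|XV_1C_{12}+ZV_2\|_{\UI}.
\end{equation}

Suppose first that $\mu=\sigma_r$, and make this choice. Multiply \eqref{eq:syl} by $V_1^{\T}$ on
the left. Lemma~\ref{lm:syl}, with $\Sigma_1\succeq\mu I$ and $\wtd H\succeq0$, gives
$\|V_1^{\T}A\|_{\UI}\le2\kappa\delta$. Hence $\|EV_1\|_{\UI}\le(1+2\kappa)\delta$ by \eqref{eq:E}.
Since $C_{12}=-V_1^{\T}AV_2$, we also have $\|EV_2\|_{\UI}\le\sqrt2(1+2\kappa)\delta$ by
\eqref{eq:EV2}. The sum of the two bounds is the required bound on $\|E\|_{\UI}$.

Suppose now that $\mu=\tilde\sigma_r$. Multiplying \eqref{eq:syl} by $\wtd V_1$ on the right, we
find in the same way that $\|E\wtd V_1\|_{\UI}\le(1+2\kappa)\delta$ for every $X\in\bbX$. Next
multiply \eqref{eq:two} by $V_2^{\T}$ on the left and by $\wtd V_1\wtd\Sigma_1^{-1}$ on the right.
Since $V_2^{\T}H=0$, we obtain
$$
\|V_2^{\T}C\wtd V_1\|_{\UI}\le\kappa\delta,\qquad\|V_2^{\T}\wtd V_1\|_{\UI}\le\kappa\delta.
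$$
We now align two pairs of bases, as is done in \cite{teli}. By \eqref{eq:align}, the basis $V_2$
of the null space of $H$ can be chosen so that $\|V_2-\wtd V_2\|_{\UI}\le\sqrt2\kappa\delta$. Also,
$$
(I-\wtd X\wtd V_2\wtd V_2^{\T}\wtd X^{\T})XV_2=\wtd X\wtd V_1\wtd V_1^{\T}C^{\T}V_2+\wtd ZV_2,
$$
so $X\in\bbX$ can then be chosen with $\|XV_2-\wtd X\wtd V_2\|_{\UI}\le\sqrt2(1+\kappa)\delta$.
Together these give $\|E\wtd V_2\|_{\UI}\le\sqrt2(1+2\kappa)\delta$. The first value in
\eqref{eq:eta-def} follows.

\subsection{Case $r<k$: the spectral norm}
We first show that
\begin{equation}\label{eq:EV1}
\|EV_1\|_2\le2\kappa\delta.
\end{equation}
Define
$$
\cB=\begin{bmatrix}0&XH\\HX^{\T}&0\end{bmatrix},\qquad
\cL=\cR\left(\begin{bmatrix}XV_1\\V_1\end{bmatrix}\right),\qquad
\wtd\cM=\cR\left(\begin{bmatrix}\wtd X\\I_k\end{bmatrix}\right),
$$
and define $\wtd\cB$ and $\wtd\cL\subseteq\wtd\cM$ by putting tildes on $X$, $H$ and $V_1$. Since
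$XH=P_{\cX}D$, we have $\|\cB-\wtd\cB\|_2\le d\delta$.

The subspace $\cL$ is invariant under $\cB$, with eigenvalues at least $\sigma_r$ on $\cL$ and at
most $0$ on $\cL^\perp$. The subspaces $\wtd\cL$ and $\wtd\cM^\perp$ are invariant under $\wtd\cB$,
with eigenvalues at least $\tilde\sigma_r$ and at most $0$, respectively. Apply
Lemma~\ref{lm:syl} to the blocks of $\cB-\wtd\cB$ between these subspaces, as in the $\sin\theta$
theorem \cite{daka}. This gives
$$
\sigma_r\|(I-P_{\wtd\cM})P_{\cL}\|_2\le d\delta,\qquad
\tilde\sigma_r\|(I-P_{\cL})P_{\wtd\cL}\|_2\le d\delta.
$$
As $\dim\cL=\dim\wtd\cL$, we have
$\|(I-P_{\wtd\cM})P_{\cL}\|_2\le\|(I-P_{\wtd\cL})P_{\cL}\|_2=\|(I-P_{\cL})P_{\wtd\cL}\|_2$.
Therefore $\|(I-P_{\wtd\cM})P_{\cL}\|_2\le\kappa\delta$. For a unit vector $v\in\cR(V_1)$, the unit
vector $w=2^{-1/2}[(Xv)^{\T},v^{\T}]^{\T}$ lies in $\cL$, so
$$
1-\kappa^2\delta^2\le\|P_{\wtd\cM}w\|_2^2=\tfrac14\|\wtd X^{\T}(X+\wtd X)v\|_2^2
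\le\tfrac14\|(X+\wtd X)v\|_2^2=1-\tfrac14\|Ev\|_2^2.
$$
This proves \eqref{eq:EV1}.

Now write $C=\Gamma Q$ with $Q$ orthogonal and $\rho I\preceq\Gamma\preceq I$, where
$\rho=\cos\theta_1$. Let $\what X=\wtd XQ^{\T}$, so that $X^{\T}\what X=\Gamma$. For unit vectors
$x,y\in\bbR^k$,
$$
\|Xx-\what Xy\|_2^2=\tfrac12(x+y)^{\T}(I-\Gamma)(x+y)+\tfrac12(x-y)^{\T}(I+\Gamma)(x-y).
$$
Since $\|x+y\|_2^2=4-\|x-y\|_2^2$, it follows that
\begin{equation}\label{eq:sand}
\frac{1+\rho}2\|x-y\|_2^2\le\|Xx-\what Xy\|_2^2\le2(1-\rho)+\frac{1+\rho}2\|x-y\|_2^2.
\end{equation}
Let $\omega=\|(I-Q)V_1\|_2$. The left inequality, with $x\in\cR(V_1)$ and $y=Qx$, gives
$\frac{1+\rho}2\omega^2\le\|EV_1\|_2^2$. Take $U$ from Lemma~\ref{lm:ext}, so that $XU\in\bbX$. The
right inequality, with $x=Uv$ and $y=Qv$ for an arbitrary unit vector $v$, gives
$$
\|XU-\wtd X\|_2^2\le2(1-\rho)+\|EV_1\|_2^2\le(2+4\kappa^2)\delta^2.
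$$
This is the second value in \eqref{eq:eta-def}.

\subsection{Case $r<k$: the Frobenius norm}
Choose $X\in\bbX$ so that $C_{22}\succeq0$. Let $q_1,\dots,q_r\in[-1,1]$ be the eigenvalues of
$(C_{11}+C_{11}^{\T})/2$, so that $\tr C_{11}=\sum q_i$ and $\|C_{11}\|_{\tr}\ge\sum|q_i|$. By
Lemma~\ref{lm:blocks} with $p=1$, and since $1-\cos\theta_j\le\sin^2\theta_j$,
\begin{align}
\|E\|_{\F}^2&=2(r-\tr C_{11})+2(k-r-\|C_{22}\|_{\tr})\notag\\
&\le\sum_{i=1}^r(4-2q_i-2|q_i|)+2\delta^2
\le\frac43\sum_{i=1}^r(1-q_i)(3+q_i)+2\delta^2.\label{eq:F1}
\end{align}
The last step uses $3+q\ge3$ for $q\ge0$, and $(1-q)(3+q)\ge3$ for $-1\le q\le0$.

To bound the last sum, let $g(x)=\min\{x/\mu,1\}$ and put
$$
K=g(H),\qquad\wtd K=g(\wtd H),\qquad\xi=\|XK-\wtd X\wtd K\|_{\F}^2.
$$
We estimate $\xi$ from both sides. With $V^{\T}\wtd V=[o_{ij}]$ and $V^{\T}C\wtd V=[\gamma_{ij}]$,
$$
\|H-C\wtd H\|_{\F}^2+\|\wtd H-HC\|_{\F}^2
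=\frac12\sum_{i,j}\big[(\sigma_i+\tilde\sigma_j)^2(o_{ij}-\gamma_{ij})^2
+(\sigma_i-\tilde\sigma_j)^2(o_{ij}+\gamma_{ij})^2\big].
$$
Applying $\mu g$ to all the eigenvalues increases neither $\sigma_i+\tilde\sigma_j$ nor
$|\sigma_i-\tilde\sigma_j|$. So \eqref{eq:two} yields
$\|K-C\wtd K\|_{\F}^2+\|\wtd K-KC\|_{\F}^2\le2\kappa^2\delta^2$. Splitting $XK-\wtd X\wtd K$ along
$\cX$ and along $\wtd\cX$ gives
$$
\xi=\|K-C\wtd K\|_{\F}^2+\|Z\wtd K\|_{\F}^2=\|\wtd K-KC\|_{\F}^2+\|\wtd ZK\|_{\F}^2.
$$
Averaging the two expressions, we get
\begin{equation}\label{eq:F2}
\xi\le(\kappa^2+1)\delta^2.
\end{equation}

For the lower bound, let $M=\frac12V_1^{\T}(I+C)$. Since $K^{1/2}=K^{1/2}V_1V_1^{\T}$ and
$0\preceq K,\wtd K\preceq I$,
\begin{align*}
\tr(KC\wtd K)&=\langle K^{1/2}\wtd K^{1/2},K^{1/2}C\wtd K^{1/2}\rangle
\le\tfrac14\|K^{1/2}(I+C)\wtd K^{1/2}\|_{\F}^2\\
&\le\min\{\tr(V_1^{\T}KV_1MM^{\T}),\ \tr(\wtd KM^{\T}M)\}\\
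&\le\tfrac12\min\{\|K\|_{\F}^2,\|\wtd K\|_{\F}^2\}+\tfrac12\|MM^{\T}\|_{\F}^2.
\end{align*}
By the definition of $\mu$, one of $K$ and $\wtd K$ has at least $r$ eigenvalues equal to $1$.
Also $MM^{\T}\preceq\frac14(2I+C_{11}+C_{11}^{\T})$, because $CC^{\T}\preceq I$. Hence
$$
\xi=\|K\|_{\F}^2+\|\wtd K\|_{\F}^2-2\tr(KC\wtd K)
\ge r-\sum_{i=1}^r\frac{(1+q_i)^2}4=\frac14\sum_{i=1}^r(1-q_i)(3+q_i).
$$
With \eqref{eq:F1} and \eqref{eq:F2}, this gives
$\|E\|_{\F}^2\le\frac{16}3(\kappa^2+1)\delta^2+2\delta^2$. The proof of Theorem~\ref{thm:main} is
complete. \qed

\subsection{Case $\rank(X^{\T}D)=\rank(\wtd X^{\T}D)=\rank(D)$}
We now prove Theorem~\ref{thm:free}. Blocks with a subscript $2$ are empty if $r=k$. The singular
values will cancel because the perturbation is multiplicative, an effect that goes back to
Li \cite{li97} for polar factors of full rank.

The matrices $D$, $H$ and $\wtd H$ have the same null space $\cR(V_2)$. So
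$\wtd H_1=V_1^{\T}\wtd HV_1$ is positive definite, and we may define
$$
T=GV_1\Sigma_1^{-1},\qquad\wtd T=\wtd GV_1\wtd H_1^{-1},\qquad S=\Sigma_1^{-1}\wtd H_1.
$$
The columns of $DV_1\Sigma_1^{-1}=XV_1+T$ span $\cR(D)$, and $X^{\T}T=0$. Therefore
$\|T\|_2=\tan\phi$, and likewise $\|\wtd T\|_2=\tan\tilde\phi$. From \eqref{eq:two} we obtain
\begin{equation}\label{eq:mult}
[\,S-C_{11},\ -C_{12}\,]=T^{\T}ZV,\qquad
\begin{bmatrix}S^{-\T}-C_{11}\\-C_{21}\end{bmatrix}=V^{\T}\wtd Z^{\T}\wtd T.
\end{equation}

\emph{Part} (a). Choose $X\in\bbX$ with $C_{22}\succeq0$, and let $L=S+S^{-\T}-I$. Expanding the
squares and using $\langle S,S^{-\T}\rangle=r$, we find
$$
\|S-C_{11}\|_{\F}^2+\|S^{-\T}-C_{11}\|_{\F}^2
=\|I-C_{11}\|_{\F}^2+\|L-C_{11}\|_{\F}^2+2\tr(S+S^{-1}-2I).
$$
The trace is nonnegative, since a product of two positive definite matrices has positive
eigenvalues. So \eqref{eq:mult} implies
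\begin{equation}\label{eq:key}
\|I-C_{11}\|_{\F}^2+\|C_{12}\|_{\F}^2+\|C_{21}\|_{\F}^2+\|L-C_{11}\|_{\F}^2
\le(\tan^2\phi+\tan^2\tilde\phi)\,\delta^2.
\end{equation}
Since $\|E\|_{\F}^2=\|A\|_{\F}^2+\delta^2$, this settles the case $r=k$.

For $r<k$, the first three terms of \eqref{eq:key} account for three blocks of $V^{\T}AV$, and we
use the fourth term to control the block $I-C_{22}$. The singular values of $S+S^{-\T}$ are
$\sigma_i(S)+1/\sigma_i(S)\ge2$, so those of $L$ are at least $1$. Lemma~\ref{lm:blocks} with
$p=2$ and Mirsky's inequality now give
$$
\|I-C_{22}\|_{\F}^2\le\sum_i[1-\sigma_i(C_{11})]^2+\delta^2\le\|L-C_{11}\|_{\F}^2+\delta^2.
$$
Thus $\|A\|_{\F}^2\le(1+\tan^2\phi+\tan^2\tilde\phi)\delta^2$, which proves (a).

\emph{Part} (b). Choose $X\in\bbX$ as in \eqref{eq:EV2}, and let $N=V_1^{\T}A\wtd V$. Since
$G=T\Sigma_1V_1^{\T}$ and $\wtd G=\wtd TV_1^{\T}\wtd H$, equation \eqref{eq:syl} gives
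$$
\Sigma_1N+N\wtd\Sigma=\Sigma_1\,(T^{\T}Z\wtd V)+(V_1^{\T}\wtd Z^{\T}\wtd TV_1^{\T}\wtd V)\,\wtd\Sigma.
$$
The matrices in parentheses have norms at most $\delta\tan\phi$ and $\delta\tan\tilde\phi$. Solve
for $N$ entrywise, and apply Lemma~\ref{lm:log} with $a_i=\sigma_i$ and $b_j=\tilde\sigma_j$. With
\eqref{eq:E}, this gives
$$
\|EV_1\|_{\UI}\le\delta+\|N\|_{\UI}
\le\big[1+(1+\lfloor\log_2r\rfloor)(\tan\phi+\tan\tilde\phi)\big]\delta.
$$
If $r<k$, then $XV_1C_{12}+ZV_2=(I-XV_1T^{\T})ZV_2$ by \eqref{eq:mult}. The restriction of
$I-XV_1T^{\T}$ to $\cX^\perp$ has norm $\sec\phi$. Hence
$\|EV_2\|_{\UI}\le\sqrt2\,\delta\sec\phi$ by \eqref{eq:EV2}, and (b) follows. \qed

\section{Examples}
The following examples, all in closed form, prove the optimality claims. Throughout,
$J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

\begin{example}[Equality in Theorem~\ref{thm:main}(a)]\label{ex:full}
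Let $d>0$, $0\le\alpha<\pi/2$ and $0\le\tilde\alpha\le\pi/2$, with $\alpha+\tilde\alpha>0$. Take
$$
D=\begin{bmatrix}d\\0\end{bmatrix},\qquad X=\begin{bmatrix}\cos\alpha\\\sin\alpha\end{bmatrix},\qquad
\wtd X=\begin{bmatrix}\cos\tilde\alpha\\-\sin\tilde\alpha\end{bmatrix}.
$$
Then $\|X-\wtd X\|_2=2\sin\frac{\alpha+\tilde\alpha}2$ and
$\sin\theta_1=\sin(\alpha+\tilde\alpha)$. So \eqref{eq:goal} is an equality with
$\eta=\sec\frac{\alpha+\tilde\alpha}2$, in every unitarily invariant norm. Taking direct sums of
$D$ with $dI_{k-1}$ and of $X,\wtd X$ with $I_{k-1}$ gives the same equality for every $k$.
\end{example}

\begin{example}[Leading coefficients in Theorem~\ref{thm:main}(b)]\label{ex:def}
Let $w=(e_1+e_2)/\sqrt2\in\bbR^2$, $\lambda\in\{1,\frac12\}$ and
$\Delta=\lambda Jww^{\T}-e_1e_1^{\T}$. Explicitly,
$$
\Delta=\frac12\begin{bmatrix}-1&1\\-1&-1\end{bmatrix}\quad(\lambda=1),\qquad
\Delta=\frac14\begin{bmatrix}-3&1\\-1&-1\end{bmatrix}\quad(\lambda=\tfrac12).
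$$
For small $\epsilon>0$, let $\Gamma=(I-\epsilon^2\Delta\Delta^{\T})^{1/2}$ and
$$
X=\begin{bmatrix}I_2\\0\end{bmatrix},\qquad
\wtd X=\begin{bmatrix}\Gamma\\\epsilon\Delta^{\T}\end{bmatrix}J,\qquad
D=\begin{bmatrix}\epsilon e_1e_1^{\T}\\\Delta^{-1}(\lambda Jww^{\T}-\Gamma e_1e_1^{\T})\end{bmatrix}.
$$
Then $H=\epsilon e_1e_1^{\T}$ and $\wtd H=\epsilon\lambda ww^{\T}$ both have rank one, and
$\delta=\epsilon\|\Delta\|_{\UI}$. As $\epsilon\to0$, we have $d\to1$, so $\kappa\to\infty$ and
$\kappa\delta\to\|\Delta\|_{\UI}$. The left side of \eqref{eq:goal} tends to
$\min_\pm\|J-\diag(1,\pm1)\|_{\UI}$, which is $\sqrt2$ in the spectral norm and $2$ in the
Frobenius norm. For $\lambda=1$ we have $\|\Delta\|_2=1/\sqrt2$, and for $\lambda=\frac12$ we have
$\|\Delta\|_{\F}=\sqrt3/2$. So any valid $\eta$ is at least $(2-o(1))\kappa$ in the spectral norm
and at least $(4/\sqrt3-o(1))\kappa$ in the Frobenius norm.
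\end{example}

\begin{example}[Equality in Theorem~\ref{thm:free}(a) with $r<k$]
For $0<\phi<\pi/2$, let $c=\cos\phi$, $s=\sin\phi$ and
$$
D=\begin{bmatrix}0&0\\0&0\\1&0\end{bmatrix},\qquad
X=\begin{bmatrix}s&0\\0&1\\c&0\end{bmatrix},\qquad
\wtd X=\begin{bmatrix}0&-1\\s&0\\c&0\end{bmatrix}.
$$
Here $\tilde\phi=\phi$ and $\|\sin\Theta\|_{\F}^2=2-\|C\|_{\F}^2=c^2(1+s^2)$. Both elements $Y$ of
$\bbX$ satisfy $\|\wtd X-Y\|_{\F}^2=2(1+s^2)$. The quotient is $2/c^2=2+2\tan^2\phi$, as in
\eqref{eq:eta-freeF}.
\end{example}

\begin{example}[Theorem~\ref{thm:free} with $r=k$]
For positive definite $H$ and small $z>0$, let
$$
X=\begin{bmatrix}I_k\\0\end{bmatrix},\qquad D=\begin{bmatrix}I_k\\T\end{bmatrix}H,\qquad
\wtd\cX=\cR\left(\begin{bmatrix}I_k\\zN\end{bmatrix}\right).
$$
Then $\tan\phi=\|T\|_2=:t$. As $z\to0$, we have $\tilde\phi\to\phi$ and
$\delta=z\|N\|_{\UI}+O(z^2)$. The normalized basis $\wtd X$ is the polar factor of the full-rank
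matrix $P_{\wtd\cX}D$, so it is smooth in $z$. Differentiating the conditions that
$\wtd X^{\T}\wtd X=I$ and that $\wtd X^{\T}D$ is symmetric gives
$$
\wtd X=X+z\begin{bmatrix}\Omega\\N\end{bmatrix}+O(z^2),\qquad
H\Omega+\Omega H=N^{\T}TH-HT^{\T}N.
$$

First take $k=2$, $T=[t,0]$, $N=[0,1]$ and $H=\diag(1,\epsilon)$. Then
$\Omega=-tJ/(1+\epsilon)$. As $z\to0$ and then $\epsilon\to0$, the quotient
$\|X-\wtd X\|_{\F}/\delta$ tends to $\sqrt{1+2t^2}$. This is also the limit of the first value in
\eqref{eq:eta-freeF}.

Next take $k=2m$ with $m\ge2$, $T=tI_k$, $H=\diag(\epsilon,\epsilon^2,\dots,\epsilon^m)\otimes I_2$
and $N=\pi^{-1}B\otimes J$, where $B_{ij}=1/(i-j)$ for $i\ne j$ and $B_{ii}=0$. The matrix $B$ is
the classical test matrix for triangular truncation. The matrix $N$ is symmetric, and
$\|N\|_2\le1$ by Hilbert's inequality $\|B\|_2\le\pi$. As $\epsilon\to0$, $\Omega$ tends to
$t\pi^{-1}[\,|B_{ij}|\,]\otimes J$. The average row sum of $[\,|B_{ij}|\,]$ is
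$2\sum_{j=2}^m1/j\ge2(\ln m-1)$. So in the spectral norm, the limit of $\|X-\wtd X\|_2/\delta$ is
at least
$$
\frac2\pi\Big(\ln\frac k2-1\Big)\tan\phi.
$$
Hence the logarithm in \eqref{eq:eta-free} cannot be replaced by a factor of smaller order.
\end{example}

\section{Concluding remarks}
We have shown that the bound \eqref{eq:goal} of Teng and Li holds with smaller constants, and with
no condition on the ranks other than $X^{\T}D\ne0$. When both ranks equal $\rank(D)$, the constant
can be made independent of the singular values of $D$. In particular, if the subspaces of an SCF
iteration converge to a subspace $\cX$ with $\phi<\pi/2$, then the Frobenius distance from the
iterates to $\bbX$ is at most $(\sqrt2\sec\phi+o(1))\|\sin\Theta\|_{\F}$, however ill-conditioned
$D$ is.

We have not determined the best constants that hold for all unitarily invariant norms at once. For
$r=k$ the best constant lies between the two values in \eqref{eq:eta-full}. For $r<k$ the best
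leading coefficient of $\kappa$ lies between $4/\sqrt3$ and $2+2\sqrt2$.

\end{document}
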